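# Multi-Scale Information-Directed Sampling for RLHF: Beating the Covering-Number Rate under Every Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bayesian regret of reinforcement learning from human feedback (RLHF) with trajectory preferences, unknown transitions and a general class of environments. For information-directed sampling (IDS), Qi, Yang, Zhang and Yang give a bound of order $H^{3/2}\sqrt{T\log K(\epsilon)}+T\epsilon$ for large $T$, assuming posterior consistency. Here $H$ is the episode length, $T$ the number of episodes and $K(\epsilon)$ a covering number.

We show that this rate can be beaten under every prior. An IDS rule that rewards information at several resolutions has Bayesian regret $o\big(\inf_\epsilon\{\sqrt{T\log K(\epsilon)}+T\epsilon\}\big)$. The result requires only finitely many actions and finite covering numbers, and no rate of decay can be substituted for the $o(\cdot)$.

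The gain is quantified by a *margin function*, which is determined by the prior and always vanishes at zero. If it vanishes like $\delta^\gamma$, transition densities are bounded and $\log K(\epsilon)=O(\epsilon^{-p})$, the exponent of $T$ falls from $\frac{1+p}{2+p}$ to $\max\{\frac12,\frac{1+p}{2+p+\gamma}\}$. For polynomial covering numbers it falls below $\frac12$ under a further density condition. We prove matching lower bounds for these exponents.

## 1 Introduction

In RLHF, an agent learns from comparisons between trajectories and never sees a numerical reward. Comparisons are costly, so the agent has to decide which uncertainty is worth resolving. Information-directed sampling makes this decision by trading expected value against information about a learning target [2, 3].

Qi, Yang, Zhang and Yang [1] brought IDS to RLHF. Their target is a quantization of the environment with $K(\epsilon)$ cells. Their main theorem states that, for a fixed prior and sufficiently large $T$,

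$$
BR_T\le \alpha\sqrt{TH\log K(\epsilon)}+T\epsilon+T_0. \tag{1}
$$

Here $\alpha\le H+1$ is an average value diameter and $T_0$ is an unspecified constant. The theorem assumes a product prior on a convex class, bounded densities and a strongly consistent posterior.

The bound (1) charges for an estimation error wherever it occurs. However, a small error causes regret only by reversing the order of two actions whose values are close and unequal. Under any prior, such pairs become rare as the error shrinks. This suggests that fine information should be priced lower than a single-scale analysis would price it. We make this precise.

**Main contributions:**

1. We introduce Multi-Scale IDS (Algorithm 1) and show that, for every prior, both leading coefficients in (1) can be made arbitrarily small (Theorem 1). For every $c>0$ and all large $T$,
$$
BR_T\le c\big(\sqrt{T\log K(\epsilon)}+T\epsilon\big)\quad\text{simultaneously for all }\epsilon>0.
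$$
This follows from an explicit bound valid for every $T$. We do not assume posterior consistency, independence across layers, convexity, bounded densities, unique optimal actions or any margin condition.

2. With bounded densities, we prove a chained bound in which the entropy at each scale is discounted by the margin function (Theorem 2). It improves the exponent of $T$ whenever the margin function decays polynomially. This holds with $\gamma=1$ for priors whose reward offsets have bounded densities.

3. We show that the $o(\cdot)$ and all the exponents are best possible under these hypotheses (Theorem 3). Each lower bound uses one prior that does not change with $T$.

| Covering number | Rate from (1) | Every prior | Margin function $O(\delta^\gamma)$ |
|---|---|---|---|
| $\epsilon^{-d}$ | $\sqrt{T\log T}$ | $o(\sqrt{T\log T})$ | $\tilde\Theta\big(T^{\frac{d+1}{2d+2+\gamma}}\big)$ |
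| $\exp(\epsilon^{-p})$, $p\le\gamma$ | $T^{\frac{1+p}{2+p}}$ | $o\big(T^{\frac{1+p}{2+p}}\big)$ | $\tilde\Theta(\sqrt T)$ |
| $\exp(\epsilon^{-p})$, $p>\gamma$ | $T^{\frac{1+p}{2+p}}$ | $o\big(T^{\frac{1+p}{2+p}}\big)$ | $\Theta\big(T^{\frac{1+p}{2+p+\gamma}}\big)$ |

The last column uses Assumption 2, and its first entry also uses Assumption 3. Both follow from the standing assumptions of [1].

**Highlights on technical novelty:** The main tool is a clipped regret decomposition for two arbitrary environments (Lemma 1). A model error contributes only on trajectories that are optimal for one environment and pass a small *positive* gap of the other. The decomposition allows exact ties and unknown transitions, and it involves rewards only through differences between whole trajectories. These differences are what a preference reveals.

**Comparisons with related works:** We improve (1) in its own regime, where the prior is fixed and $T$ is large. Our finite-time constant is exponential in $H$. Theorem 3 shows that exponential dependence on $H$ is unavoidable in the sharp rates.

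Our algorithm differs from that of [1] in a second respect. Their information term includes reward samples that the agent does not observe, while their proof sums these terms by the chain rule for the observed history. We could not justify that step. Our bonus uses only observed data, and our proofs use no result of [1].

## 2 Related Works

**Reinforcement Learning from Human Feedback (RLHF):** Guarantees for general function classes include Thompson sampling bounds based on eluder-type dimensions [9, 10] and sample complexity under coverability [11]. Recent work treats imperfect annotators [12] and kernel MDPs [13]. These are worst-case guarantees and do not give rates faster than $\sqrt T$. Logarithmic regret is known for KL-regularized objectives [14], which measure a different loss.

**Information-Directed Sampling (IDS):** Quantized learning targets come from [5] and were developed for MDPs in [3, 4]. Our objective extends the regularized objective of [3, 1]. Gouverneur et al. [6] chain quantizations of the optimal action to remove a logarithm for linear bandits. We chain quantizations of the environment, and the weights come from the margin function. Measuring information by potentials other than Shannon entropy is an idea from [7].

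**Margins and fixed-distribution rates:** Two classical facts are the closest precedents for Theorem 1. For a fixed distribution, plug-in classification converges faster than the underlying regression [21, Chapter 6]. For a fixed prior, finite-armed bandits have $o(\sqrt T)$ Bayesian regret [8, Chapter 35].

Audibert and Tsybakov [15] obtain excess classification risk $n^{-(1+\gamma)/(2+p+\gamma)}$ from a margin condition and sup-norm entropy. The last entry of our table is the cumulative counterpart of their rate. Margin conditions for contextual bandits are studied in [16, 17, 23], where additional structure can give faster rates. Foster and Rakhlin [18] study entropy-based rates without margins, and [18, 19] show that a gap alone does not give logarithmic regret. Our lower bounds combine their needle constructions with the usual hypercube construction. Clipping errors at the gap is due to Simchowitz and Jamieson [20], who use it for optimistic tabular algorithms.

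## 3 Preliminaries

### 3.1 Notations

We write $D_{\rm TV}$ for total variation and $D_{\rm H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities $D_{\rm TV}\le D_{\rm H}$ and $D_{\rm H}^2\le D_{\rm KL}$. Mutual information is denoted by $\mathbb I$. All spaces are standard Borel, and all kernels and selections are measurable. Asymptotic notation in $T$ keeps the problem fixed, and a tilde hides powers of $\log T$.

### 3.2 Finite-horizon MDPs

The state space $\mathcal S$ is arbitrary, the action set has finite size $A$, and the initial state $s_1$ is fixed. An environment $\mathcal E$ consists of transition kernels $P_h(\cdot|s,a)$ for $h<H$ and mean rewards $r_h(s,a)\in[0,1]$ for $h\le H$. It is drawn from a known, arbitrary prior $\rho$ on a class $\Theta$. For a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$, let $r(\tau)=\sum_h r_h(s_h,a_h)$.

Finiteness of the action set is implicit in [1]. The proof of (1) bounds the occupancy densities of all policies, relative to one probability measure, by a constant $M_d$. Applying this to the policies that play a fixed first action gives $A\le M_d$.

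### 3.3 Interaction protocol

Let $\Pi$ be the set of randomized Markov policies and $\mathcal D_t$ the history before episode $t$. A baseline $\pi_0^t\in\Pi$ is given. It may be fixed, as in [1], or depend on $\mathcal D_t$.

The agent chooses $\pi^t\in\Pi$, and the two policies independently generate trajectories $\tau^t$ and $\tau_0^t$. The agent observes $\mathcal H_t=(\tau^t,\tau_0^t,o_t)$, where

$$
o_t\sim\mathrm{Ber}\big(\sigma(r(\tau^t)-r(\tau_0^t))\big),\qquad \sigma(x)=1/(1+e^{-x}).
$$

A subscript $t$ on $\mathbb P$, $\mathbb E$ or $\mathbb I$ means conditioning on $\mathcal D_t$. A superscript $\pi$ means that $\pi$ is played in episode $t$.

### 3.4 Value function and Bayesian regret

Let $V_\pi^{\mathcal E}$ be the expected return of $\pi$ from $s_1$. Let $V_h$ be the optimal value function of $\mathcal E$ at step $h$, with $V_{H+1}=0$. The gaps are

$$
\Delta_h(s,a)=V_h(s)-r_h(s,a)-P_hV_{h+1}(s,a)\ge0,\qquad G(\tau)=\sum_h\Delta_h(s_h,a_h).
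$$

Let $\pi_{\mathcal E}$ choose uniformly among the actions with zero gap. The Bayesian regret is

$$
BR_T=\mathbb E\sum_{t=1}^T\mathrm{reg}_t(\pi^t),\qquad \mathrm{reg}_t(\pi)=\mathbb E_t\big[V_1(s_1)-V^{\mathcal E}_\pi\big].
$$

## 4 The Multi-Scale IDS Algorithm

### 4.1 Algorithm description

Take finite partitions of $\Theta$ indexed by $j=0,\dots,J$. Partition $j$ has $K_j$ cells, and $\zeta_j$ is the index of the cell containing $\mathcal E$. For nonnegative weights, define

$$
\mathcal B_t(\pi)=\sum_{j=0}^J\lambda_j\,\mathbb I_t^\pi(\zeta_j;\mathcal H_t)+\lambda_*\,\mathbb J_t^\pi .
$$

The last term is a Tsallis information gain:

$$
\mathbb J_t^\pi=\Phi_t-\mathbb E_t^\pi[\Phi_{t+1}],\qquad \Phi_t=\frac1\theta\sum_k\mathbb P_t(\zeta_0=k)^\theta,\qquad \theta=\frac1{\log(8K_0T)}<\frac12 .
$$

It values evidence about unlikely cells, and is needed only for rates below $\sqrt T$. A partition with one cell receives weight zero.

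> **Algorithm 1 (Multi-Scale IDS).** Input: the prior, $T$, the partitions and the weights. For $t=1,\dots,T$:
> 1. Compute the posterior given all past trajectories and preferences.
> 2. Choose $\pi^t$ maximizing $\mathbb E_t[V_\pi^{\mathcal E}]+\mathcal B_t(\pi)$ over $\Pi$, up to an additive error $1/(2T)$.
> 3. Run $\pi^t$ and $\pi_0^t$, and observe $\mathcal H_t$.

### 4.2 Constructing the learning targets

#### 4.2.1 Partitions of the environment class

Primes denote objects belonging to a second environment $\mathcal E'$. Put $\mathrm{tv}_h(s,a)=D_{\rm TV}(P_h(\cdot|s,a),P_h'(\cdot|s,a))$, with $\mathrm{tv}_H=0$, and

$$
\ell(\mathcal E,\mathcal E')=\sup_{h,s,a}\max\big\{H|r_h(s,a)-r_h'(s,a)|,\ H^2\,\mathrm{tv}_h(s,a)\big\}\le H^2 .
$$

An *$\epsilon$-partition* is a finite measurable partition of $\Theta$ whose cells have diameter at most $\epsilon$. Let $N(\epsilon)$ be the least size of such a partition, and set

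$$
\Psi(T)=\inf_{\epsilon>0}\big\{\sqrt{T\log N(\epsilon)}+T\epsilon\big\}.
$$

**Assumption 1.** $N(\epsilon)<\infty$ for all $\epsilon>0$, and $\Theta$ contains infinitely many distinct environments.

Within a cell of the partition of [1], transition densities differ by at most $\epsilon/(3H^2)$ in $L^1$ and mean rewards differ by at most $\epsilon/(3H)$. Hence

$$
N(\epsilon)\le K(\epsilon).
$$

Their class is convex, so it is infinite unless there is nothing to learn. Assumption 1 is therefore weaker than their hypotheses.

#### 4.2.2 The margin function

For an environment $\mathcal E$, define the sets of trajectories

$$
\mathcal O=\{\tau:G(\tau)=0\},\qquad \mathcal M_\delta=\{\tau:\ 0<\Delta_h(s_h,a)\le\delta\text{ for some step }h\text{ and action }a\}.
$$

Let $\mathbb P_\pi^{\mathcal E}$ be the law of the pair $z=(\tau,\tau_0)$ when $\pi$ and the current baseline are run in $\mathcal E$. Write $\mathbb U^{\mathcal E}$ for this law when $\pi$ is the uniformly random policy. The *margin function* of the prior is

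$$
m(\delta)=\mathbb E_{\mathcal E\sim\rho}\big[\mathbb U^{\mathcal E}(\tau\in\mathcal M_\delta)\big].
$$

It does not depend on the baseline. For each $(\mathcal E,\tau)$ there are only finitely many gaps to consider, so bounded convergence gives

$$
m(\delta)\to0\quad\text{as }\delta\to0,\quad\text{for every prior.} \tag{2}
$$

Every policy, even a history-dependent one, satisfies $\mathbb P_\pi^{\mathcal E}\le A^H\mathbb U^{\mathcal E}$. Comparing action probabilities also gives, for any two environments,

$$
\mathbf 1_{\mathcal O'}\,\mathbb U^{\mathcal E}\ \le\ \mathbb P^{\mathcal E}_{\pi_{\mathcal E'}}\ \le\ A^H\,\mathbf 1_{\mathcal O'}\,\mathbb U^{\mathcal E}. \tag{3}
$$

Indicators of sets of trajectories are always evaluated at the first component $\tau$.

#### 4.2.3 A clipped regret decomposition

The discrepancy between $\mathcal E$ and $\mathcal E'$ along $z=(\tau,\tau_0)$ is

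$$
u(z)=\big|(r-r')(\tau)-(r-r')(\tau_0)\big|+H\sum_{h<H}\big[\mathrm{tv}_h(s_h,a_h)+\mathrm{tv}_h(s_h^0,a_h^0)\big],
$$

where $(s_h^0,a_h^0)$ are the steps of $\tau_0$. For each $z$, this is a pseudometric on environments, bounded by $4\ell$. Define

$$
F_\delta=(\mathcal O'\cap\mathcal M_\delta)\cup(\mathcal O\cap\mathcal M_\delta').
$$

**Lemma 1.** For any two environments,

$$
V_1(s_1)-V^{\mathcal E}_{\pi_{\mathcal E'}}\le4A^H\int u\,\mathbf 1\{\tau\in F_{4u}\}\,d\mathbb U^{\mathcal E}.
$$

*Proof.* Put $g(\xi)=\sum_h[r_h-r_h'+(P_h-P_h')V_{h+1}'](s_h,a_h)$ for a trajectory $\xi$. By the definition of $\Delta_h'$,

$$
r_h=V_h'-P_hV_{h+1}'-\Delta_h'+\big[r_h-r_h'+(P_h-P_h')V_{h+1}'\big].
$$

If $\xi$ is generated in $\mathcal E$ by any policy, summing over $h$ and telescoping gives

$$
\mathbb E[r(\xi)]=V_1'(s_1)-\mathbb E[G'(\xi)]+\mathbb E[g(\xi)]. \tag{4}
$$

Taking $\mathcal E'=\mathcal E$ shows that the regret of a policy equals $\mathbb E[G(\xi)]$.

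Generate $\tau'$ by running $\pi_{\mathcal E'}$ in $\mathcal E$. Let $E$ be the event that $\tau'$ takes an action with positive $\mathcal E$-gap. Let $\tau$ copy $\tau'$ up to the state where this first happens, and follow $\pi_{\mathcal E}$ from that state with fresh transitions. Off $E$, set $\tau=\tau'$. Then $\tau$ is generated in $\mathcal E$ by a history-dependent policy, $\tau\in\mathcal O$ and $\tau'\in\mathcal O'$.

Draw $\tau_0$ independently from the baseline, and write $u_1=u(\tau,\tau_0)$ and $u_2=u(\tau',\tau_0)$. Let $Z=G(\tau')+G'(\tau)$. The regret to be bounded equals both $\mathbb E[G(\tau')]$ and $\mathbb E[r(\tau)-r(\tau')]$. It is therefore at most $\mathbb E[Z]$, and (4) gives

$$
\mathbb E[Z]=\mathbb E[g(\tau)-g(\tau')]\le\mathbb E[\mathbf 1_E(u_1+u_2)].
$$

The inequality uses $0\le V_{h+1}'\le H$, and the fact that $\tau=\tau'$ off $E$. Since $u_i\le Z/4+u_i\mathbf 1\{Z\le4u_i\}$, rearranging yields

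$$
\mathbb E[Z]\le2\sum_{i=1}^2\mathbb E\big[\mathbf 1_E\,u_i\,\mathbf 1\{Z\le4u_i\}\big]. \tag{5}
$$

Suppose that $E$ occurs and $Z\le\delta$. The branching state has an $\mathcal E$-gap in $(0,\delta]$, so both trajectories lie in $\mathcal M_\delta$. Thus $\tau'\in\mathcal O'\cap\mathcal M_\delta$. If $G'(\tau)=0$, then $\tau\in\mathcal O'\cap\mathcal M_\delta$ as well. Otherwise $0<G'(\tau)\le\delta$, and $\tau\in\mathcal O\cap\mathcal M_\delta'$.

In all cases $\tau,\tau'\in F_\delta$. Apply this in (5) with $\delta=4u_i$. The laws of $(\tau,\tau_0)$ and $(\tau',\tau_0)$ are at most $A^H\mathbb U^{\mathcal E}$, which proves the lemma. ∎

### 4.3 Regret analysis of Algorithm 1

Throughout, set

$$
\kappa=2^{13}e^H,\qquad \Gamma=4\kappa A^{2H}.
$$

**Theorem 1 (Every prior).** Suppose that Assumption 1 holds. Fix $T\ge1$, $\delta\in(0,1]$ and $\epsilon>0$, and let $\eta(\delta)=\sqrt{m(64\delta)}+16\delta$. Run Algorithm 1 with a smallest $\delta$-partition at level $0$, a smallest $\epsilon$-partition at level $1$, and

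$$
\lambda_*=0,\qquad\lambda_0=\frac{\Gamma\sqrt T}{\delta},\qquad\lambda_1=\frac{\Gamma\eta(\delta)}2\sqrt{\frac T{\log N(\epsilon)}}.
$$

Then

$$
BR_T\le\Gamma\,\eta(\delta)\Big(\sqrt{T\log N(\epsilon)}+T\epsilon\Big)+\Gamma\,\frac{1+\log N(\delta)}{\delta}\sqrt T. \tag{6}
$$

If $(\delta,\epsilon)$ is chosen for each $T$ to bring the right side within a factor of two of its infimum, then

$$
\lim_{T\to\infty}\frac{BR_T}{\Psi(T)}=0 .
$$

The proof is in Appendix A.1. The tuning is available to the agent, since $m$ is determined by the known prior. Using more scales gives a sharper bound under the following condition.

**Assumption 2.** There is a finite measure $\nu$ on trajectories with $\mathbb U^{\mathcal E}(\tau\in\cdot)\le\nu$ for all $\mathcal E\in\Theta$.

Suppose that the transition densities are at most $B$ relative to a probability measure $\mu$, as in [1]. Then one can take $B^{H-1}$ times the law with uniform actions and independent states $s_2,\dots,s_H\sim\mu$. Define

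$$
\bar m(\delta)=\mathbb E_{\mathcal E\sim\rho}[\nu(\mathcal M_\delta)].
$$

This also tends to zero with $\delta$. When transitions are known, we may take $\bar m=m$.

**Theorem 2 (Chained bound).** Suppose that Assumption 2 holds. Let $\epsilon_0>\dots>\epsilon_J>0$, and let partition $j$ be an $\epsilon_j$-partition. Suppose that any two environments in one cell of partition $0$ satisfy $P_h(\cdot|s,a)\le L\,P'_h(\cdot|s,a)$ for all $h,s,a$. Use the weights

$$
\lambda_*=\frac{\Gamma L^{2H}}{2\epsilon_0},\qquad\lambda_0=K_0\lambda_*,\qquad\lambda_j=\frac\Gamma2\sqrt{\frac{T\,\bar m(96\epsilon_{j-1})}{\log K_j}}\quad(j\ge1).
$$

Then, for every $T\ge1$,

$$
BR_T\le\Gamma\left[\frac{L^{2H}K_0\log(8K_0T)}{\epsilon_0}+\sum_{j=1}^J\sqrt{T\,\bar m(96\epsilon_{j-1})\log K_j}+T\epsilon_J\,\bar m(96\epsilon_J)\right]+H. \tag{7}
$$

If $\epsilon_0=H^2$ and $K_0=1$, take $\lambda_*=\lambda_0=0$. The condition on $L$ and the first term of (7) can then be dropped.

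The proof is in Appendix A.2.

**Remark 1.** The proof of Theorem 2 compares IDS with Thompson sampling (TS), which plays $\pi_{\mathcal E'}$ for a posterior draw $\mathcal E'$. The information sums in Lemma 3 are bounded along the history of any algorithm. Hence TS itself satisfies (7) for all admissible partitions and all $T$, without tuning.

### 4.4 Applications

For tabular problems, $N(\epsilon)$ is polynomial in $1/\epsilon$. Theorem 1 therefore gives $o(\sqrt{T\log T})$ for every prior on an infinite tabular class. To obtain smaller exponents for polynomial covering numbers, we use one more condition.

**Assumption 3.** For some $L<\infty$, the class $\Theta$ is a finite union of measurable sets, within each of which any two environments satisfy $P_h(\cdot|s,a)\le L\,P_h'(\cdot|s,a)$ for all $h,s,a$.

This holds for known transitions. It also holds in [1], where the class is compact for an integrated log-ratio distance and nonzero densities lie in $[\beta,B]$. Kernels at finite log-ratio distance have the same support, so $L=B/\beta$ works.

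**Corollary 1.** Suppose that Assumption 2 holds and $\bar m(\delta)=O(\delta^\gamma)$ for some $\gamma>0$. With suitable scales, Algorithm 1 satisfies the following.

(a) If $\log N(\epsilon)=O(\epsilon^{-p})$, then $BR_T$ is $O\big(T^{\frac{1+p}{2+p+\gamma}}\big)$ for $p>\gamma$, $O(\sqrt T\log T)$ for $p=\gamma$, and $O(\sqrt T)$ for $p<\gamma$.

(b) If $N(\epsilon)=O(\epsilon^{-d})$ and Assumption 3 holds, then $BR_T=O\big(T^{\frac{d+1}{2d+2+\gamma}}\log T\big)$.

*Proof.* For (a), take $K_0=1$, $\epsilon_j=H^22^{-j}$ and $2^J\asymp T^{1/(2+p+\gamma)}$. The right side of (7) is of order at most

$$
\sqrt T\sum_{j=1}^J2^{j(p-\gamma)/2}+T2^{-J(1+\gamma)},
$$

which gives the three cases.

For (b), take $\epsilon_0=T^{-1/(2d+2+\gamma)}$, $\epsilon_j=2^{-j}\epsilon_0$ and $J=\lceil\log_2T\rceil$. Refine partition $0$ by the sets in Assumption 3, so that $K_0=O(\epsilon_0^{-d})$. The three terms in (7) are $O(\epsilon_0^{-d-1}\log T)$, $O(\sqrt{T\epsilon_0^\gamma\log T})$ and $O(1)$. ∎

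Mild randomness in the rewards already gives $\gamma=1$.

**Proposition 1.** Suppose that Assumption 2 holds and $r_h(s,a)=\tilde r_h(s,a)+c_{h,a}$. Suppose that each $c_{h,a}$ has density at most $D$, conditionally on the transitions, $\tilde r$ and the other offsets. Then $\bar m(\delta)\le\|\nu\|HA^2D\,\delta$, where $\|\nu\|$ is the mass of $\nu$.

*Proof.* Fix $\tau$, $h$ and actions $a\ne b$. The difference between the optimal action values of $b$ and $a$ at $(h,s_h)$ is $c_{h,b}$ plus a function of the conditioning variables. It lies in $(0,\delta]$ with probability at most $D\delta$. Take a union bound over $(h,a,b)$ and integrate against $\nu$. ∎

For example, if $\log K(\epsilon)\asymp1/\epsilon$, such a prior has regret $\tilde O(\sqrt T)$, whereas (1) gives $T^{2/3}$.

## 5 Lower Bounds

**Theorem 3.** Fix $H\ge2$ and $p,d,\gamma>0$. In each case below there is a problem with two actions, known transitions and a fixed baseline that satisfies Assumptions 1–3. The stated bound holds for every algorithm, even one that knows $T$.

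(a) For any positive sequence $\phi_T\to0$, there is a prior with $BR_T\ge\phi_T\Psi(T)$ for infinitely many $T$. The class can be chosen with $N(\epsilon)\asymp1/\epsilon$, or with $\log N(\epsilon)\asymp\epsilon^{-p}$.

(b) There is a prior with $\bar m(\delta)\le\delta^\gamma$ and $\log N(\epsilon)\le C_p(H/\epsilon)^p$ such that, for all large $T$,
$$
BR_T\ge c_{p,\gamma}\,e^{\frac{(1+\gamma)H}{2+p+\gamma}}\,T^{\frac{1+p}{2+p+\gamma}}.
$$

(c) There is a prior with $\bar m(\delta)\le\delta^\gamma$, $\log N(\epsilon)=O(\epsilon^{-p})$ and $BR_T=\tilde\Omega(\sqrt T)$.

(d) There is a prior with $\bar m(\delta)\le\delta^\gamma$, $N(\epsilon)=O(\epsilon^{-d})$ and $BR_T=\tilde\Omega\big(T^{\frac{d+1}{2d+2+\gamma}}\big)$.

The proof is in Appendix A.3. Part (a) shows that Theorem 1 cannot be strengthened to any prescribed rate. Parts (b)–(d) match Corollary 1, exactly in order when $p>\gamma$ and up to logarithms otherwise. Part (b) also shows that the constant must be exponential in $H$.

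## 6 Conclusion

Pricing information separately at different resolutions lets IDS beat the covering-number rate under every prior, using only trajectories and preferences. The margin function quantifies the gain, and the resulting exponents are optimal under our hypotheses. The results are statistical, and we give no efficient implementation of Algorithm 1. We also do not determine the best dependence on $A$ and $H$, or the optimal exponents without Assumptions 2 and 3.

## Appendix A. Proofs of the Theorems

In episode $t$, let $\mathcal E$ and $\mathcal E'$ be independent posterior draws, and put

$$
q(\tau)=\mathbb P_t(\tau\in\mathcal O).
$$

The label $\mathrm{ts}$ denotes an average over the TS policy. For example, $\mathbb I_t^{\rm ts}(\zeta)$ is the average of $\mathbb I_t^\pi(\zeta;\mathcal H_t)$ over $\pi=\pi_{\mathcal E''}$, where $\mathcal E''$ is another independent posterior draw. The label $\mathrm{un}$ denotes the uniform policy. Lemmas 2–5 are in Appendix B.

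### A.1 Proof of Theorem 1

By Lemma 1, $\mathrm{reg}_t(\mathrm{ts})\le4A^H(X_>+X_\le)$. Here $X_>$ and $X_\le$ are the parts of $\mathbb E_t\int u\,\mathbf 1\{\tau\in F_{4u}\}\,d\mathbb U^{\mathcal E}$ on which $u>16\delta$ and $u\le16\delta$.

**Step 1 (Large discrepancies).** On $\{u>16\delta\}$ we have $u\le u^2/(16\delta)$. Lemma 2(b) for the uniform policy gives

$$
X_>\le\frac{\kappa}{16\delta}\,\mathbb I_t^{\rm un}(\zeta_0).
$$

**Step 2 (Exchanging the environments).** Write $v=\min(u,16\delta)$, $\mathcal M=\mathcal M_{64\delta}$ and $\mathcal M'=\mathcal M'_{64\delta}$. Then

$$
X_\le\le\mathbb E_t\int v\,\mathbf 1_{\mathcal O'\cap\mathcal M}\,d\mathbb U^{\mathcal E}+\mathbb E_t\int v\,\mathbf 1_{\mathcal O\cap\mathcal M'}\,d\mathbb U^{\mathcal E}.
$$

Couple the two environments step by step until their transitions first differ. This shows that $D_{\rm TV}(\mathbb P_\pi^{\mathcal E},\mathbb P_\pi^{\mathcal E'})\le\int u\,d\mathbb P_\pi^{\mathcal E'}$ for every $\pi$. Using (3) twice and $0\le v\le16\delta$, we get

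$$
\int v\,\mathbf 1_{\mathcal O\cap\mathcal M'}\,d\mathbb U^{\mathcal E}
\le\int v\,\mathbf 1_{\mathcal M'}\,d\mathbb P^{\mathcal E}_{\pi_{\mathcal E}}
\le\int u\,(\mathbf 1_{\mathcal M'}+16\delta)\,d\mathbb P^{\mathcal E'}_{\pi_{\mathcal E}}
\le A^H\int u\,\mathbf 1_{\mathcal O}(\mathbf 1_{\mathcal M'}+16\delta)\,d\mathbb U^{\mathcal E'}.
$$

The two environments are exchangeable, and $u$ is symmetric in them. Therefore

$$
X_\le\le2A^H\,\mathbb E_t\int u\,\omega\,d\mathbb U^{\mathcal E},\qquad\omega=\mathbf 1_{\mathcal O'}(\mathbf 1_{\mathcal M}+16\delta).
$$

**Step 3 (Small discrepancies).** Let $y_t=\mathbb E_t\int(\mathbf 1_{\mathcal M}+16\delta)^2\,d\mathbb U^{\mathcal E}$. The tower property and Minkowski's inequality give $\mathbb E[y_t]\le\eta(\delta)^2$.

Averaging over $\mathcal E'$ replaces $\mathbf 1_{\mathcal O'}$ by $q$. Hence $\omega$ has integral zero on $\{q=0\}$, and

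$$
\mathbb E_t\int_{q>0}\frac{\omega^2}q\,d\mathbb U^{\mathcal E}\le y_t,\qquad\mathbb E_t\int\omega\,d\mathbb U^{\mathcal E}\le\sqrt{y_t}.
$$

Split the integral of $u\omega$ at $u=16\epsilon$, and apply Lemma 2(c) to the upper part. This gives

$$
X_\le\le2A^H\sqrt{y_t}\Big(\sqrt{\kappa\,\mathbb I_t^{\rm ts}(\zeta_1)}+16\epsilon\Big).
$$

Together with Step 1 and the definition of $\Gamma$, we obtain

$$
\mathrm{reg}_t(\mathrm{ts})\le\frac\Gamma\delta\,\mathbb I_t^{\rm un}(\zeta_0)+\Gamma\sqrt{y_t\,\mathbb I_t^{\rm ts}(\zeta_1)}+\Gamma\epsilon\sqrt{y_t}. \tag{8}
$$

**Step 4 (Comparison with IDS).** Consider playing the uniform policy with probability $T^{-1/2}$ and TS otherwise. The level-$0$ bonus from the uniform policy contributes $\lambda_0T^{-1/2}\,\mathbb I_t^{\rm un}(\zeta_0)$, which covers the first term of (8). Also $\Gamma\sqrt{yI}-\lambda_1I\le\Gamma^2y/(4\lambda_1)$ for all $y,I\ge0$. The average of $\mathrm{reg}_t-\mathcal B_t$ under this mixture is thus at most

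$$
\frac H{\sqrt T}+\frac{\Gamma^2y_t}{4\lambda_1}+\Gamma\epsilon\sqrt{y_t}.
$$

If $N(\epsilon)=1$, the information about $\zeta_1$ is zero and the middle term is absent. Lemma 3 now gives

$$
BR_T\le\lambda_0\log N(\delta)+\lambda_1\log N(\epsilon)+H\sqrt T+\frac{\Gamma^2T\eta(\delta)^2}{4\lambda_1}+\Gamma T\epsilon\,\eta(\delta)+\frac12 .
$$

Substituting the weights and using $H+\frac12\le\Gamma/\delta$ proves (6).

**Step 5 (The limit).** Since $\Theta$ is infinite, $N(\epsilon)\to\infty$ as $\epsilon\to0$. For every $\epsilon'>0$, monotonicity of $N$ gives $\Psi(T)\ge\min\{\sqrt{T\log N(\epsilon')},T\epsilon'\}$. It follows that $\Psi(T)/\sqrt T\to\infty$.

With the stated tuning, (6) then gives $\limsup_TBR_T/\Psi(T)\le2\Gamma\eta(\delta)$ for every fixed $\delta\in(0,1]$. Let $\delta\to0$ and use (2). ∎

### A.2 Proof of Theorem 2

For partition $0$, let $w_k=\mathbb P_t(\zeta_0=k)$. Call cell $k$ *heavy* if $w_k\ge1/(8K_0T)$. The probability that $\mathcal E$ or $\mathcal E'$ lies in a cell that is not heavy is at most $1/(4T)$. This event contributes at most $H/(4T)$ to $\mathrm{reg}_t(\mathrm{ts})$.

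On the complementary event, apply Lemma 1 and split its integral into the ranges

$$
u>24\epsilon_0,\qquad24\epsilon_j<u\le24\epsilon_{j-1}\quad(1\le j\le J),\qquad u\le24\epsilon_J.
$$

Call the resulting expectations $X_0$, $X_j$ and $X_{J+1}$. Then $\mathrm{reg}_t(\mathrm{ts})\le H/(4T)+4A^H\sum_{j=0}^{J+1}X_j$.

**Step 1 (Intermediate and finest scales).** Let $\bar m_t(\delta)=\mathbb E_t[\nu(\mathcal M_\delta)]$, so that $\mathbb E[\bar m_t(\delta)]=\bar m(\delta)$. For fixed $\tau$, independence gives

$$
\mathbb P_t(\tau\in F_\delta)\le2q(\tau)\,\mathbb P_t(\tau\in\mathcal M_\delta).
$$

By Assumption 2, $F_\delta$ has expected measure zero on $\{q=0\}$, and

$$
\mathbb E_t\int_{q>0}\frac{\mathbf 1_{F_\delta}}q\,d\mathbb U^{\mathcal E}\le2\bar m_t(\delta).
$$

Apply Lemma 2(c) with $\omega=\mathbf 1_{F_\delta}$ and $\delta=96\epsilon_{j-1}$. For $1\le j\le J$, this yields

$$
4A^HX_j\le\Gamma\sqrt{\bar m_t(96\epsilon_{j-1})\,\mathbb I_t^{\rm ts}(\zeta_j)}\le\lambda_j\,\mathbb I_t^{\rm ts}(\zeta_j)+\frac{\Gamma^2\bar m_t(96\epsilon_{j-1})}{4\lambda_j}. \tag{9}
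$$

If $\lambda_j=0$, the square root vanishes almost surely and the last term is omitted. Since $q\le1$, we also have

$$
4A^HX_{J+1}\le192A^H\epsilon_J\,\bar m_t(96\epsilon_J)\le\Gamma\epsilon_J\,\bar m_t(96\epsilon_J). \tag{10}
$$

**Step 2 (Coarsest scale).** If $\epsilon_0=H^2$, then $u\le4H^2$ and $X_0=0$. Otherwise fix heavy cells $k,l$. Draw $\mathcal F$ and $\mathcal F'$ independently from the posterior restricted to these cells, and let $\tilde u$ be their discrepancy. Define the measure

$$
\Lambda_{kl}(dz)=\mathbb E\big[\tilde u(z)^2\,\mathbf 1\{\tilde u(z)>16\epsilon_0\}\,\mathbb U^{\mathcal F}(dz)\big].
$$

Lemma 2(a), averaged over the TS policy, and (3) give

$$
\int q\,d\Lambda_{kl}\le\frac\kappa2\,(b_k^{\rm ts}+b_l^{\rm ts}),
$$

with $b_k$ as defined in Appendix B.1.

Let $\mathcal E$ lie in cell $k$ and $\mathcal E'$ in cell $l$. Then $|u-\tilde u|\le8\epsilon_0$ and $\mathbb U^{\mathcal E}\le L^{2H}\mathbb U^{\mathcal F}$. If $u>24\epsilon_0$, then $\tilde u>16\epsilon_0$ and $u\le\frac32\tilde u\le\tilde u^2/(10\epsilon_0)$. Consequently,

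$$
u\,\mathbf 1\{u>24\epsilon_0\}\,\mathbb U^{\mathcal E}\le\frac{L^{2H}}{10\epsilon_0}\,\Lambda_{kl}.
$$

Every $F_\delta$ is contained in $\mathcal O\cup\mathcal O'$. For fixed $\tau$, the probability that the cells are $k,l$ and that $\tau\in\mathcal O\cup\mathcal O'$ is at most $(w_k+w_l)q(\tau)$. Hence

$$
X_0\le\frac{\kappa L^{2H}}{20\epsilon_0}\sum_{k,l\text{ heavy}}(w_k+w_l)(b_k^{\rm ts}+b_l^{\rm ts})
\le\frac{\kappa L^{2H}}{10\epsilon_0}\Big(K_0\sum_kw_kb_k^{\rm ts}+\sum_{k\text{ heavy}}b_k^{\rm ts}\Big).
$$

Heavy cells satisfy $w_k^\theta\ge1/e$. By (12), the last bracket is at most $K_0\mathbb I_t^{\rm ts}(\zeta_0)+e\,\mathbb J_t^{\rm ts}$. Therefore

$$
4A^HX_0\le\lambda_0\,\mathbb I_t^{\rm ts}(\zeta_0)+\lambda_*\,\mathbb J_t^{\rm ts}. \tag{11}
$$

**Step 3 (Summation).** The information terms in (9) and (11) add up to the average bonus of TS. Lemma 3, with TS as the comparator, gives

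$$
\begin{aligned}
BR_T\le{}&\lambda_0\log K_0+\lambda_*K_0\log(8K_0T)+\sum_{j=1}^J\Big(\lambda_j\log K_j+\frac{\Gamma^2T\bar m(96\epsilon_{j-1})}{4\lambda_j}\Big)\\
&+\Gamma T\epsilon_J\,\bar m(96\epsilon_J)+\frac H4+\frac12 .
\end{aligned}
$$

Substituting the weights proves (7). ∎

### A.3 Proof of Theorem 3

Let $\mathcal S=[0,1]$ and let the actions be $0$ and $1$. Every next state is uniform, whatever the current state and action. The rewards are

$$
r_h(s,a)=a\quad(h<H),\qquad r_H(s,a)=\tfrac12+a\,f(s),
$$

where $f$ is unknown. The baseline always plays $0$.

Assumptions 2 and 3 hold with $\bar m=m$ and $L=1$. The distance is $\ell=H\|f-f'\|_\infty$. For $\delta<1$, $m(\delta)$ is the expected length of $\{0<|f|\le\delta\}$.

A *component* with parameters $(w,\delta,n,k)$, where $k\ge2$, is an interval of length $w$ divided into $n$ blocks of $k$ cells, all of equal length. One cell in each block is marked, independently and uniformly. We put $f=\delta$ on the marked cells and $f=-\delta$ on the other cells. Outside all components, $f=0$. By Lemma 5, a component with $\delta\le e^{-H-1}$ forces

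$$
BR_T\ge\frac{e^Hnk}{2304\,\delta}\qquad\text{whenever}\qquad T\ge\frac{e^Hnk^2}{w\delta^2}. \tag{$*$}
$$

Below, the index $i$ runs over the positive integers for which $\delta_i\le e^{-H-1}$. All the classes are infinite. The covering estimates show that they satisfy Assumption 1.

**Part (a).** Let $n_i\ge i$ be nondecreasing. Let $\Theta$ be the union over $i$ of all markings of a single component $(1,\delta_i,n_i,2)$, where $\delta_i=2^{-i}$.

All members with index at least $i$ fit in one cell of diameter $2H\delta_i$. Thus $N(2H\delta_i)\le i2^{n_i}\le4^{n_i}$. At $T_i=\lceil4e^Hn_i4^i\rceil$, this gives $\Psi(T_i)\le C_Hn_i2^i$. Conditionally on index $i$, the bound $(*)$ therefore shows that the regret at $T_i$ is at least $c_H\Psi(T_i)$, for a constant $c_H>0$.

Choose $i_1<i_2<\cdots$ with $\phi_{T_{i_l}}\le c_H2^{-l}$, and give index $i_l$ prior probability $2^{-l}$. Then $BR_T\ge\phi_T\Psi(T)$ at every $T=T_{i_l}$.

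Distinct markings with index $i$ are at distance $2H\delta_i$. The choices $n_i=i$ and $n_i=\max\{i,\lceil2^{pi}\rceil\}$ thus give the two stated orders of $N$.

**Part (b).** Place independent components on disjoint intervals, with

$$
\delta_i=2^{-i},\qquad w_i=(1-2^{-\gamma})\delta_i^\gamma,\qquad n_i=\lceil2^{pi}\rceil,\qquad k_i=2.
$$

Summing the $w_i$ over $\delta_i\le\delta$ gives $m(\delta)\le\delta^\gamma$. Recording the marks of the components with $2H\delta_i>\epsilon$ gives an $\epsilon$-partition, so $\log N(\epsilon)\le C_p(H/\epsilon)^p$.

The condition in $(*)$ holds for component $i$ when $T\ge C_\gamma e^H2^{(2+p+\gamma)i}$. Taking the largest such $i$ gives

$$
BR_T\ge c_{p,\gamma}\,e^H\big(Te^{-H}\big)^{\frac{1+p}{2+p+\gamma}}.
$$

**Parts (c) and (d).** Draw an index $i$ with probability proportional to $i^{-2}$, and use the single component $(\delta_i^\gamma,\delta_i,1,k_i)$. Then

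$$
m(\delta)\le\delta^\gamma,\qquad N(\epsilon)\le1+\sum_{i:\,2H\delta_i>\epsilon}k_i.
$$

By conditioning on the index, $BR_T\ge c\,i^{-2}k_i/\delta_i$ whenever $T\ge e^Hk_i^2\delta_i^{-2-\gamma}$.

For (c), take $\delta_i=i^{-1/p}$ and $k_i=2^i$. Then $\log N(\epsilon)=O(\epsilon^{-p})$. The largest admissible $i$ has $i=O(\log T)$ and $2^i=\tilde\Omega(\sqrt T)$.

For (d), take $\delta_i=2^{-i}$ and $k_i=\lceil2^{di}\rceil$. Then $N(\epsilon)=O(\epsilon^{-d})$. The largest admissible $i$ has $2^i\asymp T^{1/(2d+2+\gamma)}$. Substitution proves both claims. ∎

## Appendix B. Technical Lemmas

### B.1 Discrepancy and information

Fix an episode and an $\epsilon$-partition with index $\zeta$. Let $w_k=\mathbb P_t(\zeta=k)$, and discard cells with $w_k=0$. For a policy $\pi$, let $Q_k$ be the posterior predictive law of $\mathcal H_t$ given $\zeta=k$. Put

$$
Q=\sum_kw_kQ_k,\qquad b_k^\pi=D_{\rm H}^2(Q_k,Q).
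$$

Then

$$
\mathbb I_t^\pi(\zeta;\mathcal H_t)\ge\sum_kw_kb_k^\pi,\qquad\mathbb J_t^\pi\ge\sum_kw_k^\theta b_k^\pi, \tag{12}
$$

where the second inequality refers to partition $0$.

The first inequality follows from $D_{\rm KL}\ge D_{\rm H}^2$. For the second, Bayes' rule gives

$$
\mathbb J_t^\pi=\frac1\theta\sum_kw_k^\theta\Big(1-\int dQ_k^\theta\,dQ^{1-\theta}\Big).
$$

The weighted AM–GM inequality $x^\theta y^{1-\theta}\le2\theta\sqrt{xy}+(1-2\theta)y$ bounds the integral by $1-\theta b_k^\pi$.

**Lemma 2.** Let $\mathcal E,\mathcal E'$ be independent posterior draws, with cells $\zeta,\zeta'$. Fix $\pi\in\Pi$.

(a) For all cells $k,l$,
$$
\mathbb E_t\Big[\int u^2\,\mathbf 1\{u>16\epsilon\}\,d\mathbb P_\pi^{\mathcal E}\ \Big|\ \zeta=k,\ \zeta'=l\Big]\le\frac\kappa2\,(b_k^\pi+b_l^\pi).
$$

(b) Without the conditioning on cells, the left side is at most $\kappa\,\mathbb I_t^\pi(\zeta;\mathcal H_t)$.

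(c) If $\omega=\omega(\mathcal E,\mathcal E',z)\ge0$ satisfies $\mathbb E_t\int_{q=0}\omega\,d\mathbb U^{\mathcal E}=0$, then
$$
\mathbb E_t\int\omega\,u\,\mathbf 1\{u>16\epsilon\}\,d\mathbb U^{\mathcal E}\le\Big(\kappa\,\mathbb I_t^{\rm ts}(\zeta)\cdot\mathbb E_t\int_{q>0}\frac{\omega^2}q\,d\mathbb U^{\mathcal E}\Big)^{1/2}.
$$

*Proof.* Reveal $\tau$ step by step, then $\tau_0$, and then $o_t$. Under $Q_k$, each conditional law of a next state is a mixture of transition kernels from cell $k$. It is therefore within $\epsilon/H^2$, in total variation, of the kernel of any environment in that cell.

Similarly, the conditional probability of $o_t=1$ is a mixture of preference probabilities from cell $k$. It equals $\sigma(x_k)$ for some $x_k\in[-H,H]$ within $2\epsilon$ of $r(\tau)-r(\tau_0)$, for every environment in the cell.

Choose versions with these properties on all histories, including null ones, and do the same for $Q_l$. Let $D_1,\dots,D_{2H-2}$ be the Hellinger distances between the corresponding conditional laws of next states under $Q_k$ and $Q_l$. Let $D_o$ be the Hellinger distance between the conditional laws of $o_t$. By the triangle inequality and Lemma 4(b),

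$$
u\le8\epsilon+|x_k-x_l|+H\sum_iD_i\le8\epsilon+5e^{H/2}D_o+H\sum_iD_i.
$$

The right side depends only on $z$, whose law under the conditioning in (a) is the marginal of $Q_k$. By Lemma 4(a) and data processing, each of $D_o,D_1,\dots,D_{2H-2}$ has $L^2(Q_k)$-norm at most $2D_{\rm H}(Q_k,Q_l)$. Minkowski's inequality and $H^2\le3e^{H/2}$ give

$$
\|(u-8\epsilon)_+\|_2\le22e^{H/2}D_{\rm H}(Q_k,Q_l).
$$

On $\{u>16\epsilon\}$ we have $u\le2(u-8\epsilon)$. Moreover, $D_{\rm H}^2(Q_k,Q_l)\le2(b_k^\pi+b_l^\pi)$. Since $2\cdot44^2\le2^{12}$, part (a) follows.

Averaging over $k,l$ and using (12) proves (b).

For (c), average (b) over the TS policy. By (3), the average of $\mathbb P_\pi^{\mathcal E}$ is at least $q\,\mathbb U^{\mathcal E}$. Hence

$$
\mathbb E_t\int q\,u^2\,\mathbf 1\{u>16\epsilon\}\,d\mathbb U^{\mathcal E}\le\kappa\,\mathbb I_t^{\rm ts}(\zeta).
$$

The Cauchy–Schwarz inequality completes the proof. ∎

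**Lemma 3.** For each $t$, let $\mu_t$ be any distribution on $\Pi$ determined by $\mathcal D_t$. Algorithm 1 satisfies

$$
BR_T\le\sum_{j=0}^J\lambda_j\log K_j+\lambda_*K_0\log(8K_0T)+\sum_{t=1}^T\mathbb E\int\big[\mathrm{reg}_t(\pi)-\mathcal B_t(\pi)\big]\,\mu_t(d\pi)+\frac12 .
$$

*Proof.* By the choice of $\pi^t$, the quantity $\mathrm{reg}_t(\pi^t)-\mathcal B_t(\pi^t)$ exceeds the corresponding $\mu_t$-average by at most $1/(2T)$. It remains to sum the bonuses.

Every $\mathcal H_t$ becomes part of the history, so the chain rule gives

$$
\sum_t\mathbb E\big[\mathbb I_t^{\pi^t}(\zeta_j;\mathcal H_t)\big]=\mathbb I(\zeta_j;\mathcal D_{T+1})\le\log K_j.
$$

The Tsallis terms telescope to $\Phi_1-\mathbb E[\Phi_{T+1}]\le K_0/\theta$. ∎

### B.2 Hellinger estimates

Part (a) below is standard; see, for example, [22].

**Lemma 4.** (a) For two joint laws $P,Q$ of $(X,Y)$ and any versions of their conditional laws,
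$$
\mathbb E_{X\sim P}\,D_{\rm H}^2(P_{Y|X},Q_{Y|X})\le4D_{\rm H}^2(P,Q).
$$

(b) For $x,y\in[-H,H]$,
$$
|x-y|\le5e^{H/2}D_{\rm H}\big(\mathrm{Ber}(\sigma(x)),\mathrm{Ber}(\sigma(y))\big).
$$

*Proof.* (a) The square root of the left side is $D_{\rm H}(P,P_XQ_{Y|X})$. By the triangle inequality through $Q$, it is at most $D_{\rm H}(P,Q)+D_{\rm H}(Q_X,P_X)\le2D_{\rm H}(P,Q)$.

(b) Let $\psi(x)=\arcsin\sqrt{\sigma(x)}$. On $[-H,H]$ we have $\psi'=\frac12\sqrt{\sigma'}\ge e^{-H/2}/4$. The Hellinger distance equals $2\sin(|\psi(x)-\psi(y)|/2)$. Since the angle is at most $\pi/2$, this is at least $\frac45|\psi(x)-\psi(y)|$. ∎

### B.3 The cost of one component

**Lemma 5.** In the model of Appendix A.3, suppose that the prior contains a component $(w,\delta,n,k)$ whose marks are independent of $f$ outside it. If $\delta\le e^{-H-1}$ and $T\ge e^Hnk^2/(w\delta^2)$, then every algorithm has $BR_T\ge e^Hnk/(2304\delta)$.

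*Proof.* By (4), the regret is the expected sum of the gaps incurred. Attribute each episode's gaps to the block containing its last state. Fix a block and condition on $f$ outside it. Set

$$
\beta=9\delta e^{-H},\qquad y=\frac k{16\beta}=\frac{ke^H}{144\,\delta}\ge2 .
$$

It suffices to show that the block contributes at least $y/16$.

Let $\mathsf P_i$ be the law of the interaction when cell $i$ is marked. Let $\mathsf P_0$ be the auxiliary law with $f=-\delta$ on the whole block.

An episode *tests* cell $i$ if $s_H$ lies in that cell and $a_H=1$. Give the test cost $\delta$ if all earlier actions were $1$, and cost $1+\delta$ otherwise. Let $Y_i(t)$ be the total cost of the tests of cell $i$ through episode $t$, and let $Y=\sum_iY_i$.

Only tests of cell $i$ distinguish $\mathsf P_0$ from $\mathsf P_i$. In such a test the two logits differ by $2\delta$. The KL divergence between the two preference laws is at most $2\delta^2\sup\sigma'$, with the supremum taken between the logits.

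- If all earlier actions were $1$, the logits are at least $H-\frac32$. The divergence is then at most $2e^{3/2-H}\delta^2\le\beta\delta$.
- Otherwise the divergence is at most $\delta^2/2\le\beta$.

In both cases it is at most $\beta$ times the cost of the test.

Stop at the first episode $t^*$ with $Y(t^*)\ge y$, or at $t^*=T$ if there is none. Then $Y(t^*)\le y+2\le2y$. By the chain rule, the stopped histories satisfy

$$
\frac1k\sum_iD_{\rm KL}(\mathsf P_0\|\mathsf P_i)\le\frac\beta k\,\mathsf E_0[Y(t^*)]\le\frac18 .
$$

Pinsker's and Jensen's inequalities bound their average total variation distance by $1/4$. Consider the events

$$
E_i=\{Y(t^*)<y\}\cup\{Y_i(t^*)\le Y(t^*)/2\},
$$

which are determined by the stopped history. At most one of them fails. Hence $\frac1k\sum_i\mathsf P_0(E_i)\ge\frac12$, and so $\frac1k\sum_i\mathsf P_i(E_i)\ge\frac14$.

Let $W_i$ be the number of the $T$ episodes that end in cell $i$. It is binomial with success probability $v=w/(nk)$, and the hypothesis gives $Tv\delta\ge144y$. By Chebyshev's inequality, $W_i\ge Tv/2$ with probability at least $1-4/(Tv)\ge7/8$.

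Suppose that cell $i$ is marked, $E_i$ holds and $W_i\ge Tv/2$. There are two cases.

- If $Y(t^*)\ge y$, the tests of unmarked cells have incurred gaps totaling at least $Y(t^*)-Y_i(t^*)\ge y/2$.
- If $Y(t^*)<y$, then $t^*=T$. The visits to cell $i$ with $a_H=0$ have incurred gaps totaling at least $\delta W_i-Y_i(T)\ge72y-y$.

Thus the block incurs at least $y/2$ with probability at least $1/8$, averaged over the marked cell. Its expected contribution is at least $y/16$. Summing over the $n$ blocks proves the lemma. ∎
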